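# Assumption-free stability for clusterings, rankings and all hereditary structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging followed by the inflated argmax turns any classifier into a stable one. Soloff, Barber and Willett, who proved this, asked what can be done for structured outputs such as clusterings, and for finer measures of agreement such as the Jaccard index. We show that any algorithm can be stabilized if its possible outputs form a *hereditary* class, meaning one closed under deleting and renaming items. Examples are clusterings, rankings, partial orders, phylogenies, acyclic digraphs, and graphs with any forbidden induced subgraphs. Our method, *pinned bagging*, returns a single valid structure whose risk is within any prescribed $\varepsilon$ of that of the base algorithm on one bag. With bags of half the data, its leave-one-out instability is $O(n^{-1/2})$, whatever the data and however many items there are. This rate is optimal, and the theorem is false without heredity. We prove a companion result for variable selection in the Jaccard distance.

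## 1 Introduction

The conclusions of a data analysis should survive the removal of one observation. When the output is a number or a vector in a Hilbert space, bagging guarantees this for every bounded algorithm and every data set (Soloff et al., 2024b,c). Discrete outputs are harder, because an average of discrete objects has to be rounded and rounding is discontinuous. For class labels, Soloff et al. (2024a) resolve the difficulty with the inflated argmax. It returns a set of labels that meets the set returned after most deletions.

Clusterings, rankings and trees raise two further difficulties. There are exponentially many possible outputs, and different bags may never produce the same one, so a list of candidates can be exponentially long. Nor can the parts of an output be stabilized separately, since they must fit together: separate votes on each pair of items need not be transitive. This paper overcomes both difficulties for every constraint that is inherited by subsets of the items.

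### 1.1 Problem setting

Fix a finite alphabet $\Sigma$ and an *arity* $r\ge1$. A *structure* $G$ on a finite set of items assigns a symbol of $\Sigma$ to each tuple of at most $r$ distinct items, including the empty tuple. We write $G|_V$ for its restriction to a set $V$.

**Definition 1 (Hereditary class).** A class $\mathcal C$ of structures is *hereditary* if it is closed under restriction and under renaming items, and has a member on every finite set.

A clustering records whether each pair of items is together, and a ranking records which of the two comes first. Rooted and unrooted trees with the items as leaves record the shape of each triple and each quadruple, respectively. All these classes are hereditary. For structures on the same items, let
$$d_k(G,G')=\text{the fraction of $k$-sets $V$ with } G|_V\ne G'|_V .$$
In these four examples, this gives the Rand and Kendall distances ($k=2$), the triplet distance ($k=3$) and the quartet distance ($k=4$).

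Let $\mathcal D=(Z_i)_{i\in[n]}$ be a data set. We write $\mathcal D^B$ for the points indexed by $B\subseteq[n]$, and $\mathcal D^{\setminus i}$ for the data without point $i$. A base algorithm $\mathcal A$, possibly randomized, maps data sets to members of $\mathcal C$. We treat two settings together.

- **Fixed items.** The items do not depend on the data. They might be candidates to rank, genes to cluster, or test points.
- **In-sample.** The items are the data points, so $\mathcal A(\mathcal D^B)$ is a structure on $B$ only. This is the usual situation in clustering.

Items keep their names when another point is deleted, and a random seed may attach random variables to named items. We always assume that each output has at least $k$ items.

### 1.2 Overview of main results

For bags of size $1\le m<n$, put
$$\rho=\sqrt{\frac{m}{n(n-m)}} .$$
Then $\rho=n^{-1/2}$ when $m=n/2$, and $\rho\le(n-m)^{-1/2}$ in general.

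Our main result, Theorem 6, converts any algorithm with outputs in a hereditary class into one with outputs in the same class, instability $C\rho$, and excess risk at most $\varepsilon$ in the distance $d_k$. The constant $C$ depends only on the class, $k$ and $\varepsilon$. So instability and excess risk can both be made to vanish as soon as $n-m\to\infty$.

Section 3.3 shows that the rate $\rho$ is optimal and that heredity cannot be dropped. Section 4 gives explicit bounds for clustering and ranking, and treats the Jaccard distance.

## 2 Framework: stable structured outputs

Consider a randomized algorithm that returns $\hat G$ on $\mathcal D$ and $\hat G^{\setminus i}$ on $\mathcal D^{\setminus i}$. As in Soloff et al. (2024a, Appendix B), the two runs share their seed.

**Definition 2 (Local stability).** The algorithm has *$k$-local stability $\delta$* at sample size $n$ if, for every $\mathcal D$ of size $n$ and every set $V$ of $k$ items,
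$$\frac1n\sum_{i}\Pr\{\hat G|_V\ne\hat G^{\setminus i}|_V\}\le\delta .$$
In the in-sample setting, the terms with $i\in V$ are omitted.

A constant algorithm is stable, so we also need to tie the output to $\mathcal A$. Let the *bag* $B$ be a uniformly random $m$-subset of $[n]$. Let $P^{\mathcal A}_V$ be the law of $\mathcal A(\mathcal D^B)|_V$, conditioned on $V\subseteq B$ in the in-sample setting.

**Definition 3 (Faithfulness).** The algorithm is *$(k,\varepsilon)$-faithful* to $\mathcal A$ if, for every $\mathcal D$ of size $n$,
$$\mathbb E_V\,\mathrm{TV}\big(\mathrm{Law}(\hat G|_V),\,P_V^{\mathcal A}\big)\le\varepsilon ,$$
where $V$ is a uniformly random $k$-set of items.

### 2.1 Interpreting the definitions

Local stability says that the answer to any question about $k$ given items rarely changes. Averaging over $V$ gives $\frac1n\sum_i\mathbb E\,d_k(\hat G,\hat G^{\setminus i})\le\delta$. In-sample, the comparison is on the common items and the bound is $\delta n/(n-k)$.

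Faithfulness preserves accuracy against every possible truth. For any structure $\theta$ on the items,
$$\big|\mathbb E\,d_k(\hat G,\theta)-\mathbb E\,d_k(\mathcal A(\mathcal D^B),\theta)\big|\le\varepsilon, \tag{1}$$
where in the second term $\theta$ is restricted to the items of $\mathcal A(\mathcal D^B)$. For i.i.d. data, that term averages to the risk of $\mathcal A$ on $m$ observations. The same bound holds for any loss that averages a $[0,1]$-valued function of $(V,G|_V)$ over $k$-sets.

### 2.2 Connection to stable classification

We use two standard tools, proved in Appendix E. The first is a version of Soloff et al. (2024c, Theorem 10).

**Lemma 4 (Bagging).** Let $T$ be jointly distributed with $B$ and take at most $L$ values. Fix $U\subseteq[n]$ with $|U|\le m$, possibly empty. Let $P$ be the law of $T$ given $U\subseteq B$, and let $P^{\setminus i}$ be its law given also $i\notin B$. Then
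$$\frac1n\sum_{i\notin U}\mathrm{TV}(P,P^{\setminus i})\le\rho\sqrt{\log L}.$$

To *sample by clocks* from a finitely supported law $p$, take independent standard exponential variables $\xi_\tau$ and return the $\tau$ minimizing $\xi_\tau/p(\tau)$.

**Lemma 5 (Correlated sampling).** The result has law $p$. If the same clocks are used for $p$ and $p'$, the two results differ with probability at most $2\,\mathrm{TV}(p,p')$.

If there are $L$ possible outputs, we can treat them as class labels and sample by clocks from the law of $\mathcal A(\mathcal D^B)$. With fixed items, this *direct method* is exactly faithful and has stability $2\rho\sqrt{\log L}$.

For clusterings of $N$ items, $\log L\asymp N\log N$, so with $m=n/2$ the bound is vacuous once $N\ge n$. The method itself fails in this regime. If $\mathcal A$ sends different bags to distant structures, then with probability $m/n$ the output comes from a bag containing $i$, and is far from every possible $\hat G^{\setminus i}$. A stable method must therefore be able to return structures that $\mathcal A$ never produces.

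## 3 Methodology: assumption-free stable structures

*Pinned bagging* has three steps.

1. Encode the output on each bag as an unconstrained structure (Section 3.1).
2. Combine the encoded outputs into one by *pinned sampling*, which is stable and preserves their statistics on $k$-sets (Section 3.2).
3. Decode. The decoder acts locally, so it preserves stability, and it turns every input into a valid structure.

**Theorem 6.** Fix a hereditary class $\mathcal C$ of arity $r$, an integer $k\ge r$, and $\varepsilon\in(0,1)$. There is a constant $C=C(\mathcal C,k,\varepsilon)$ with the following property. Let $\mathcal A$ be any base algorithm with outputs in $\mathcal C$, and let $1\le m<n$, with $m\ge C$ in the in-sample setting. Then pinned bagging, which runs $\mathcal A$ only on $m$-subsets of the data,

- returns a member of $\mathcal C$ almost surely,
- is $(k,\varepsilon)$-faithful to $\mathcal A$, and
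- has $k$-local stability
$$\delta=C\sqrt{\frac{m}{n(n-m)}} .$$

### 3.1 Local codes

**Definition 7 (Local code).** A *$(k,\eta)$-local code* for $\mathcal C$ consists of a finite alphabet $\Lambda$, an arity at most $k$, a threshold $M'$, a deterministic encoder and a randomized decoder. The decoder maps each $\Lambda$-structure $Y$ of that arity to a $\Sigma$-structure $\mathrm{Dec}(Y)$ on the same items. We require:

- (a) For each seed, $\mathrm{Dec}(Y)|_V=\mathrm{Dec}(Y|_V)$.
- (b) For *every* $Y$, almost surely $\mathrm{Dec}(Y)\in\mathcal C$.
- (c) For every $G\in\mathcal C$ with at least $M'$ items, $\mathbb E\,d_k\big(\mathrm{Dec}(\mathrm{Enc}(G)),G\big)\le\eta$.

For example, a ranking can be encoded by the decile of each item and decoded by sorting. The encoder need not be local or stable.

**Theorem 8.** Every hereditary class of arity $r$ has a $(k,\eta)$-local code, for all $k\ge r$ and $\eta>0$.

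The proof is in Appendix B. It takes a limit of large members of $\mathcal C$ and represents it as a function of independent uniform variables, one for each small set of items. Almost every value of these variables yields a member of $\mathcal C$. The code specifies their leading digits, and the decoder fills in the remaining digits at random.

### 3.2 Pinned sampling

Fix an alphabet $\Lambda$ with $|\Lambda|\ge2$, an arity $r\le k$, and $\eta\in(0,1)$. A *patch law* on an item set $I$ is the law of a pair $(S,Y)$, where $S$ is a uniformly random subset of $I$ of some fixed size and $Y$ is a random $\Lambda$-structure on $S$. Write $P_U$ for the law of $Y|_U$ given $U\subseteq S$. These laws need not be the marginals of one distribution, since including a point in a bag can change how the others are clustered.

For $j=r,r-1,\dots,0$ in turn, set
$$H_j=(1+j+\alpha_{j+1}+\dots+\alpha_r)^r\log|\Lambda|,\qquad \alpha_j=\lceil H_j/\eta^2\rceil .$$
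Put $H=2^r\max_jH_j$ and $M=\lceil(k+\alpha_0+\dots+\alpha_r)^2/\eta\rceil$.

**Definition 9 (Pinned sampling).** Given a patch law with $|S|\ge M$, construct a structure $\hat Y$ on $I$ as follows.

1. Draw $a_j$ uniformly from $\{0,\dots,\alpha_j-1\}$, independently for $j=0,\dots,r$. Order the items by i.i.d. uniform priorities, and take from the front consecutive lists $W_0,\dots,W_r$ of lengths $a_0,\dots,a_r$. These items are the *pins*. Let $R$ be the set of all pins, and let $R_j$ be the set of those in $W_{j+1},\dots,W_r$.
2. For $e\subseteq I\setminus R$ with $|e|\le r$, call $T_e=Y|_{e\cup R_{|e|}}$ the *type* of $e$. Let $\pi_e(b,\tau)$ be the probability under $P_{e\cup R}$ that $(T_s)_{s\subsetneq e}=b$ and $T_e=\tau$. Write $\pi_e(b)=\sum_\tau\pi_e(b,\tau)$.
3. Draw values $\hat T_e$ in order of increasing $|e|$, starting with $e=\varnothing$. Let $b=(\hat T_s)_{s\subsetneq e}$, and let $Q_e$ be the law of $b$ given the pins. Using separate clocks for each $e$, sample $\hat T_e$ in proportion to the weights
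$$\nu_e(b,\tau)=\pi_e(b,\tau),\qquad \nu_e(b,\bot)=\big(Q_e(b)-\pi_e(b)\big)_+ ,$$
where $\bot$ is a failure symbol.
4. For a tuple $u$ with underlying set $e$, put $\hat Y(u)=\hat T_e(u)$. If $e$ contains a pin or $\hat T_e=\bot$, use a fixed default symbol.

Conditioning on a few random pins removes most of the dependence among the other items. In clustering, it is what aligns the arbitrary cluster names used by different bags. The failure symbol keeps us from relying on conditional laws given unlikely events, which can be unstable.

**Proposition 10.** Pinned sampling uses at most $\sqrt M$ pins, and given the pins, each $(T_s)_{s\subseteq e}$ takes at most $\exp(H)$ values. There is a constant $c_k$, depending only on $k$, for which the following hold.

1. For a uniformly random $k$-set $V\subseteq I$, we have $\mathbb E_V\,\mathrm{TV}(\mathrm{Law}(\hat Y|_V),P_V)\le c_k\eta$.
2. Suppose runs on two patch laws share their pins and clocks. Then for any $k$-set $V$ of common items,
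$$\Pr\{\hat Y|_V\ne\hat Y'|_V\mid\text{pins}\}\le c_k\sum_{e\subseteq V\setminus R,\ |e|\le r}\mathrm{TV}(\pi_e,\pi'_e).$$

The proof is in Appendix A.

**Proof of Theorem 6.** Set $\eta=\varepsilon/(1+c_k)$. Take a $(k,\eta)$-local code, and use its alphabet and arity for pinned sampling. If the items are fixed and number fewer than $\max(M,M')$, there are boundedly many outputs, and we use the direct method of Section 2.2. By taking $C\ge\max(M,M')$, we may therefore assume that each $\mathcal A(\mathcal D^B)$ has at least that many items.

Let $S$ be the item set of $\mathcal A(\mathcal D^B)$, and let $Y=\mathrm{Enc}(\mathcal A(\mathcal D^B))$. This defines a patch law in both settings. Draw $\hat Y$ by pinned sampling and return $\hat G=\mathrm{Dec}(\hat Y)$, using an independent seed for the decoder. By (b), $\hat G\in\mathcal C$ almost surely.

For faithfulness, let $\tilde P_V$ be the law obtained by decoding a draw from $P_V$. By (a) and Proposition 10, the law of $\hat G|_V$ is within $c_k\eta$ of $\tilde P_V$ on average over $V$. Drawing $V$ uniformly and then $S\supseteq V$ is equivalent to drawing $S$ and then $V\subseteq S$. So (c) shows that $\tilde P_V$ is within $\eta$ of $P_V^{\mathcal A}$ on average.

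For stability, fix $V$ and condition on the pins. The run on $\mathcal D^{\setminus i}$ has the same pins, unless we are in-sample and $i$ is itself a pin. Such $i$ form a fraction at most $\sqrt M/n\le\sqrt m/n\le\rho$. For every other $i$ in the sum of Definition 2, the leave-one-out version of $\pi_e$ is obtained by conditioning further on $i\notin B$. Apply Lemma 4, with $U=e\cup R$ in-sample and $U=\varnothing$ otherwise. Together with (a) and Proposition 10, this gives local stability
$$\big(1+2^kc_k\sqrt H\big)\rho . \tag{2}$$
∎

### 3.3 Optimality

The next two results concern fixed items and apply to all randomized algorithms. They are proved in Appendix C.

**Proposition 11 (The rate is optimal).** Suppose $G_0,G_1\in\mathcal C$ satisfy $d_k(G_0,G_1)\ge8\varepsilon>0$, and let $256\le m<n$. There is a base algorithm with outputs in $\{G_0,G_1\}$ such that every $(k,\varepsilon)$-faithful algorithm with $k$-local stability $\delta$ has $\delta\ge\rho/96$.

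**Proposition 12 (Heredity cannot be dropped).** There is a class of arity 2, closed under renaming, with the following property. For infinitely many $n$ and all $n/2\le m<n$, some base algorithm admits no $(2,1/12)$-faithful algorithm that has outputs in the class and 2-local stability $1/100$.

## 4 Examples

**Clustering and ranking.** Here the codes are explicit, and the bound does not depend on the number of clusters.

**Corollary 13.** There is a universal constant $C$ such that the following holds for clusterings and for rankings, in both settings. If $\varepsilon\le1/2$ and the output on each bag has at least $\varepsilon^{-C}$ items, then pinned bagging is $(2,\varepsilon)$-faithful and has 2-local stability $C\varepsilon^{-1}\log(1/\varepsilon)\,\rho$.

*Proof.* Let $\eta=\varepsilon/(1+c_2)$ and $t=\lceil1/\eta\rceil$. We use codes of arity 1 with alphabet $\{0,\dots,t\}$.

To encode a clustering, give distinct nonzero labels to the clusters that hold more than a $1/t$ fraction of the items, and label all other items 0. To decode, group equal nonzero labels and leave the other items as singletons.

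To encode a ranking, split it into $t$ consecutive blocks of nearly equal size. To decode, sort by block and break ties by name.

Both codes are wrong on at most a $1/t$ fraction of the pairs. For arity 1, we have $H=O(\eta^{-2}\log^2|\Lambda|)$, and $M$ is polynomial in $1/\eta$. Now apply (2). ∎

**Variable selection.** Selected sets are usually sparse, so $d_k$ is too coarse for them. Pinning also handles the Jaccard distance $d_J(F,F')=|F\triangle F'|/|F\cup F'|$, with $d_J(\varnothing,\varnothing)=0$. The following result, proved in Appendix D, applies equally to sets of candidate labels.

**Theorem 14.** There is a universal constant $C$ such that the following holds. Let $\varepsilon\le1/2$ and $1\le m<n$, and let $\mathcal A$ return subsets of $[N]$, for any $N$. There is a randomized algorithm, running $\mathcal A$ only on $m$-subsets, whose output $\hat F\subseteq[N]$ satisfies
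$$\mathbb E\,d_J(\hat F,\theta)\le\mathbb E\,d_J(\mathcal A(\mathcal D^B),\theta)+\varepsilon,\qquad \frac1n\sum_i\mathbb E\,d_J(\hat F,\hat F^{\setminus i})\le\varepsilon^{-C}\rho$$
for every $\mathcal D$ of size $n$ and every $\theta\subseteq[N]$.

## 5 Discussion

**Related work.** Adrian et al. (2024) and Liang et al. (2025) extend the inflated argmax to model selection and ranking. Their methods return sets of candidates, and their guarantees concern the overlap of these sets. Soloff et al. (2024c) work in convex output spaces, Barber and Samworth (2026) study more general ensembling schemes, and Chakraborty et al. (2026) find the cost of stability in particular estimation problems.

Aggregating resampled clusterings is common practice (Dudoit and Fridlyand, 2003; Monti et al., 2003). Average sensitivity (Varma and Yoshida, 2021) is close to Definition 2 and has been bounded for particular clustering methods (Yoshida and Ito, 2022). We know of no earlier method that stabilizes an arbitrary clustering algorithm and preserves its risk, uniformly in the number of items.

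Our tools have earlier sources. Correlated sampling appears in Kleinberg and Tardos (2002), and the version with clocks in Angel and Spinka (2019). For arity 1, the entropy argument in Proposition 10 is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). Nested random reference sets were used to regularize hypergraphs by Ishigami (2006); see also Austin and Tao (2010).

Theorem 8 builds on the use of limit objects to repair structures (Lovász and Szegedy, 2010; Elek and Szegedy, 2012), and on the lifting of colourings from a sample (Lovász and Vesztergombi, 2013). Austin and Tao show that local *repair* can fail for directed graphs and hypergraphs. This does not conflict with Theorem 8, whose encoder is global and whose decoder is randomized.

**Overview, limitations and open questions.** For hereditary outputs, stability at the optimal rate costs arbitrarily little accuracy relative to training on one bag. The guarantee is averaged over the seed. That randomness plays the role that inflation plays for class labels.

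Theorem 8 uses compactness, so for a general class we obtain neither an explicit constant nor an efficient decoder. We also average over all bags. With fixed items, the empirical law of $b$ random bags can be used instead. It estimates each $\pi_e$ with expected error at most $\sqrt{\exp(H)/b}$, so order $\rho^{-2}$ fits suffice for fixed $\varepsilon$, though the constant is large.

The optimal dependence on $\varepsilon$ in Corollary 13 remains open. So does the sparse regime beyond Theorem 14, including sparse graphs and clusterings made entirely of very small clusters, for which $d_k$ is uninformative.

## Appendix A. Proof of Proposition 10

A set of $s$ items has at most $(s+1)^r$ tuples of length at most $r$. So, given the pins, $T_e$ takes at most $\exp(H_{|e|})$ values. This and the definition of $M$ prove the first sentence.

**Step 1: a reference experiment.** Fix $a=(a_0,\dots,a_r)$. Draw $(S,Y)$, and then draw the ordered lists $W=(W_0,\dots,W_r)$ and $v=(v_1,\dots,v_k)$ uniformly without replacement from $S$. Marginally, these lists are uniform in $I$. Given any subcollection of the drawn items, with underlying set $U$, the law of $Y|_U$ is $P_U$. This is because their likelihood given $(S,Y)$ is proportional to $\mathbf 1\{U\subseteq S\}$.

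For $J\subseteq[k]$ with $|J|\le r$, write $v_J=(v_l)_{l\in J}$ and let $T_J$ be the type of the underlying set. Let $\Pi$ be the law of $(T_J)_J$ given $(W,v)$.

Define the *ideal sampler* to draw each $\hat T_e$ from the conditional law $\pi_e(\cdot\mid b)$, returning $\bot$ if $\pi_e(b)=0$. Let $\Pi^\circ$ be its law on the same sets. Order the sets $J$ by an order $\prec$ of nondecreasing size. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\Pi\,\|\,\Pi^\circ)=\sum_J\Big[\mathsf H\big(T_J\mid W,v_J,(T_K)_{K\subsetneq J}\big)-\mathsf H\big(T_J\mid W,v,(T_K)_{K\prec J}\big)\Big], \tag{3}$$
where $\mathsf H$ denotes Shannon entropy.

**Step 2: telescoping.** Fix $J$ and let $j=|J|$. Call the first entropy in its bracket $h_j(a)$. It lies in $[0,H_j]$ whatever the value of $a_j$.

Append the $k-j$ items $v_l$ with $l\notin J$ to the list $W_j$. This produces the reference experiment for $v_J$ with $a_j$ increased by $k-j$. It leaves $R_j$, and hence $T_J$, unchanged. It adds the appended items to $R_0,\dots,R_{j-1}$; call the enlarged sets $R'_0,\dots,R'_{j-1}$.

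If $K\prec J$, then $K\cap J\subsetneq J$, and
$$v_K\cup R_{|K|}\subseteq v_{K\cap J}\cup R'_{|K\cap J|}.$$
So the new pins, $v_J$, and the new types of the proper subsets of $J$ together determine $W$, $v$ and $(T_K)_{K\prec J}$. Since conditioning reduces entropy, the bracket is at most
$$h_j(a)-h_j(a_0,\dots,a_j+k-j,\dots,a_r).$$
Averaging over $a_j$ telescopes, and leaves at most $kH_j/\alpha_j\le k\eta^2$. By (3) and Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}(\Pi,\Pi^\circ)\le\eta':=\sqrt{k2^k}\,\eta, \tag{4}$$
where the expectation now includes $a$.

**Step 3: failures.** Given $b$, pinned sampling returns $\bot$ with probability $(1-\pi_e(b)/Q_e(b))_+$, and otherwise takes the ideal step. Given the pins, the total probability of this override at $e$ is
$$f_e=\sum_b\big(Q_e(b)-\pi_e(b)\big)_+ .$$
This is the total variation distance from $Q_e$ to the $b$-marginal of $\pi_e$.

Couple the two samplers so that they agree on all subsets of a set unless an override occurs at one of those subsets. Then $Q_e$ is within $\sum_{s\subsetneq e}f_s$ of its ideal counterpart. For $e=v_J$, the law $\pi_e$ is the average, given $(W,v_J)$, of the corresponding marginal of $\Pi$. The corresponding marginal of $\Pi^\circ$ depends only on $(W,v_J)$. Convexity and (4) therefore give
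$$\mathbb E f_{v_J}\le\eta'+\sum_{K\subsetneq J}\mathbb E f_{v_K}.$$
By induction, $\sum_J\mathbb Ef_{v_J}=O_k(\eta)$. Hence the actual law of the sampled types is within $O_k(\eta)$ of $\Pi$ on average.

Given $a$, a fixed $k$-set $V$ meets the pins with probability at most $k|R|/M\le\eta$. If it does not, the pins have the same law as in the reference experiment given $V$. In that experiment, $Y|_V$ has law $P_V$ and is read off from the types by the rule in item 4 of Definition 9. Averaging over the pins proves the first claim.

**Step 4: stability.** Let $\delta_e$ be the probability that the two runs agree at every proper subset of $e$ and disagree at $e$. For nonzero nonnegative vectors $x,x'$, the total variation distance between their normalizations is at most $\|x-x'\|_1/\|x\|_1$. Also $\|\nu_e(b,\cdot)\|_1\ge Q_e(b)$. By Lemma 5,
$$\delta_e\le2\|\nu_e-\nu'_e\|_1\le4\|\pi_e-\pi'_e\|_1+2\|Q_e-Q'_e\|_1\le8\,\mathrm{TV}(\pi_e,\pi'_e)+4\sum_{s\subsetneq e}\delta_s .$$
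The last step holds because any disagreement among the proper subsets of $e$ includes one at a minimal set. For the same reason, the probability in the second claim is at most $\sum_e\delta_e$. Induction on $|e|$ finishes the proof. ∎

## Appendix B. Proof of Theorem 8

We use the Aldous–Hoover theorem (Kallenberg, 2005, Theorem 7.22) in the following form. Let $X$ be a random structure on $\mathbb N$ whose law is invariant under finite permutations. Then there are measurable functions $f_0,\dots,f_r$ such that $X$ has the law of $\Phi(\xi)$. Here the variables $\xi_e$, indexed by sets of at most $r$ items, are i.i.d. uniform on $[0,1]$, and
$$\Phi(z)(u_1,\dots,u_j)=f_j\big((z_{\{u_l:\,l\in J\}})_{J\subseteq[j]}\big).$$
This formula defines $\Phi(z)$ on any item set, and it commutes with restriction and renaming.

Let $\mathcal K$ be the set of invariant laws under which every finite restriction lies in $\mathcal C$ almost surely. It is compact under convergence of all finite marginals. Write $\mu_M$ for the marginal of $\mu\in\mathcal K$ on $[M]$. For a structure $G$ with at least $M$ items, let $G_M$ be the law of its pullback under a uniformly random injection from $[M]$ into its items.

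We construct a code with error $(2+c_k)\eta$ for each $\eta\in(0,1)$, which suffices.

**Step 1: a decoder for one limit.** Fix $\mu\in\mathcal K$, its representation $\Phi$, and an integer $\ell\ge2$. For a structure $Y$ with alphabet $[\ell]$, let $Y_e$ be the smallest value of $Y$ over the orderings of the set $e$. Define
$$\mathrm{Dec}_\mu(Y)=\Phi(z),\qquad z_e=(Y_e-\omega_e)/\ell ,$$
where the seed $(\omega_e)$ is i.i.d. uniform on $[0,1]$.

Property (a) is immediate. On a finite item set, $\Phi(z)\in\mathcal C$ for Lebesgue-almost every $z$. For every $Y$, the vector $z$ has a density, so (b) holds.

Now let $X=\Phi(\xi)$, and let $Y^*$ take the value $\lceil\ell\xi_e\rceil$ on each ordering of $e$. Then $X|_{[k]}$ and $\mathrm{Dec}_\mu(Y^*)|_{[k]}$ are conditionally i.i.d. given $Y^*|_{[k]}$. As $\ell\to\infty$ through powers of two, their conditional law tends almost surely to a point mass, by martingale convergence. Fix $\ell$ so that they differ with probability at most $\eta$. Let $M=M(\mu)$ be the threshold of Section 3.2 for the alphabet $[\ell]$.

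**Step 2: encoding structures near that limit.** Call $G$ *near* $\mu$ if it has at least $M$ items and $\mathrm{TV}(G_M,\mu_M)<\eta$. Given such a $G$, draw a uniform injection $\iota$ from $[M]$ into its items. Then draw a structure on $[M]$ from the conditional law of $Y^*|_{[M]}$ given that $X|_{[M]}$ equals the pullback of $G$. If that event is null, choose the structure arbitrarily.

Before renaming, the pullback and this structure have a joint law within $\eta$ of that of $(X,Y^*)|_{[M]}$. Renaming by $\iota$ gives a structure $Y$ on $S=\iota([M])$ with
$$\mathbb E\,d_k\big(\mathrm{Dec}_\mu(Y),G|_S\big)\le2\eta .$$

The pair $(S,Y)$ is a patch law on the items of $G$. Since $G$ is fixed, the probability of a decoding error on $V$ is a $[0,1]$-valued function of $(V,Y|_V)$. So by Proposition 10, pinned sampling gives a structure $\hat Y$ on all the items of $G$ with
$$\mathbb E\,d_k\big(\mathrm{Dec}_\mu(\hat Y),G\big)\le(2+c_k)\eta .$$
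Some realization of $\hat Y$ satisfies the same bound, and we use it to encode $G$.

**Step 3: compactness.** The open sets $\{\lambda:\mathrm{TV}(\lambda_{M(\mu)},\mu_{M(\mu)})<\eta\}$ cover $\mathcal K$. Choose a finite subcover, with centres $\mu^1,\dots,\mu^p$.

Every sufficiently large $G\in\mathcal C$ is near some $\mu^j$. Otherwise, take counterexamples whose sizes tend to infinity, and pass to a subsequence along which $G_M$ converges for every $M$. The limits are consistent and permutation invariant, and by heredity they are supported on $\mathcal C$. They therefore define some $\lambda\in\mathcal K$. This $\lambda$ lies in one of the chosen open sets, so the subsequence is eventually near its centre, a contradiction.

Finally, use the alphabet $[p]\times[\max_j\ell(\mu^j)]$. The first coordinate of the symbol on the empty tuple selects the decoder $\mathrm{Dec}_{\mu^j}$. That decoder is applied to the second coordinates, truncated at $\ell(\mu^j)$. Every restriction retains the empty tuple, so (a), (b) and (c) all hold. ∎

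## Appendix C. Proofs of the lower bounds

### C.1 Proof of Proposition 11

Let the data be bits. Let $\mathcal A$ return $G_1$ if more than half of the bag consists of ones, and $G_0$ otherwise. Write $p(c)$ for the probability of $G_1$ when the data contain $c$ ones.

The number of ones in the bag has mean $mc/n$ and variance at most $m(n-m)/(2n)$. Put $c_-=\lfloor n/2-2/\rho\rfloor$ and $c_+=\lceil n/2+2/\rho\rceil$. Since $2/\rho\le2n/\sqrt m\le n/8$, both lie in $[n/4,3n/4]$. Since $\rho\le1$, we have $c_+-c_-\le6/\rho$. Chebyshev's inequality gives $p(c_-)\le1/8$ and $p(c_+)\ge7/8$.

Let $g(c)=\Pr\{\hat G|_V=G_1|_V\}$, where the data are a uniformly random arrangement with $c$ ones, and $V$ is uniform among the $k$-sets on which $G_0$ and $G_1$ differ. Faithfulness gives $|g(c)-p(c)|\le1/8$, so $g(c_+)-g(c_-)\ge1/2$.

Deleting a random zero from data with $c$ ones gives the same law as deleting a random one from data with $c+1$ ones. Hence, for $c_-\le c<c_+$,
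$$|g(c+1)-g(c)|\le\delta\Big(\frac n{n-c}+\frac n{c+1}\Big)\le8\delta .$$
Summing gives $1/2\le48\delta/\rho$. ∎

### C.2 Proof of Proposition 12

Take $N\ge3$ items and $n=\binom N2$, and index the pairs of items by $x\in[n]$. For each graph $u\in\{0,1\}^n$, choose a colouring $h(u)\in[256]^n$ with this property: whenever $u\ne u'$, every renaming of $h(u)$ differs from $h(u')$ on at least half of the pairs. A uniformly random choice fails with probability at most $4^n\,N!\,2^n\,256^{-n/2}<1$.

Let the class consist of all renamings of the structures $(u,h(u))$. Each member determines its $u$, and members with different $u$ are at $d_2$-distance at least $1/2$.

Let the data be $((x,u_x))_{x\in[n]}$, with $u$ uniformly random. Let $\mathcal A$ return $(u^B,h(u^B))$, where $u^B$ is $u$ with the entries outside $B$ set to zero. Suppose a faithful algorithm with stability $\delta$ returns $\hat G$, a renaming of $(\hat u,h(\hat u))$. We measure information in bits.

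By faithfulness, the graph component of $\hat G$ differs from $u$ on an expected fraction at most $\frac12(1-m/n)+\frac1{12}\le\frac13$ of the pairs. Fano's inequality gives $I(u;\hat G)\ge0.08\,n$.

For an upper bound, use the independence of the bits $u_x$:
$$I(u;\hat G)\le\log_2N!+I(u;\hat u)\le\log_2N!+\sum_xI(u_x;\hat u\mid u_{-x}).$$
The information about a fair bit is at most the total variation distance between its two conditional laws. The two data sets corresponding to $u_x=0,1$ coincide once point $x$ is deleted. So the $x$th term is at most
$$2\Pr\{\hat u\ne\hat u^{\setminus x}\}\le4\,\mathbb E\,d_2(\hat G,\hat G^{\setminus x}).$$
Thus $0.08\,n\le\log_2N!+4n\delta$, which forces $\delta>1/100$ for large $N$. ∎

## Appendix D. Proof of Theorem 14

**The algorithm.** Fix $\eta\in(0,1/4)$ and put $t=\eta^{-4}$. Let $F=\mathcal A(\mathcal D^B)$. If $F\neq\varnothing$, its *scale* is $c(F)=\lfloor\log_2|F|\rfloor$. Set
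$$p_c=\Pr\{c(F)=c\},\qquad p_{c,j}=\Pr\{c(F)=c,\ j\in F\}.$$

Draw $\gamma$ uniformly from $[\eta,2\eta]$. Call an index $x$, which is a scale $c$ or a pair $(c,j)$, *heavy* if $p_x>\gamma$. Pin each pair $(c,j)$ independently with probability $\min(1,t2^{-c})$. Let $F^*$ consist of those $j\in F$ for which $(c(F),j)$ is heavy. If $c(F)$ is heavy, let $T$ record $c(F)$ and the pinned members of $F^*$. Otherwise, including when $F=\varnothing$, let $T=\bot$.

Sample $\hat T$ by clocks from the law of $T$, given $\gamma$ and the pins. If $\hat T=\bot$, return $\varnothing$. If $\hat T$ has scale $c$, form $F_0$ by including each $j$ with $(c,j)$ heavy independently, with probability $\Pr\{j\in F\mid T=\hat T\}$. Each inclusion is decided by a uniform variable attached to $j$. Return $\hat F=F_0\cup\{1,\dots,\lfloor\eta^22^c\rfloor\}$.

**Accuracy.** Couple so that $\hat T=T$, with $F_0$ independent of $F$ given $T$, $\gamma$ and the pins. If $\theta=\varnothing$, the claim holds because $F=\varnothing$ implies $\hat F=\varnothing$.

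Otherwise, write $J=1-d_J(\cdot,\theta)$, and call $c$ *relevant* if $\eta|\theta|\le2^c\le|\theta|/\eta$. Unless $F$ has a relevant scale, $J(F)\le2\eta$. In general,
$$J(F)\le J(F^*)+|(F\setminus F^*)\cap\theta|/|\theta| .$$
Each of the at most $1+2\log_2(1/\eta)$ relevant scales contributes at most $2\eta$ to the expectation of the last term.

If $T=\bot$, then $F^*=\hat F=\varnothing$. So condition on $\gamma$ and on a heavy relevant scale $c$. If $2^c\le t$, every pair is pinned and $F_0=F^*$.

Suppose $2^c>t$, and let $E$ be $\theta$ or its complement. Given $T$ and the pins, the counts $|F^*\cap E|$ and $|F_0\cap E|$ are independent with equal means. The second has variance at most $2^{c+1}\le2\cdot4^c/t$. The first is estimated by $2^c/t$ times its pinned count, with mean squared error at most $2\cdot4^c/t$, and this bounds its expected conditional variance. The counts therefore differ by at most $2\eta^22^c$ in expectation.

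The function $J$ is $1/|\theta|$-Lipschitz in each of the two counts. Including the $\lfloor\eta^22^c\rfloor$ added items, we get $\mathbb E|J(\hat F)-J(F^*)|\le5\eta$ on this scale. The total loss is $O(\eta\log(1/\eta))$, which is at most $\varepsilon$ when $\eta$ is a suitable fixed power of $\varepsilon$.

**Stability.** Give the indices weights $w_c=1$ and $w_{c,j}=2^{-c}$. The indicator vector whose mean is $p$ has total weight at most 3. In particular, $\sum_xw_xp_x\le3$.

By Soloff et al. (2024c, Theorem 6), subbagging an algorithm with values in a Hilbert ball of radius $R$ gives a mean squared leave-one-out change of at most $R^2m/((n-1)(n-m))$. Therefore
$$\frac1n\sum_i\sum_xw_x\big(p_x-p_x^{\setminus i}\big)^2\le6\rho^2 .$$

An index is heavy in exactly one run with probability at most $|p_x-p_x^{\setminus i}|/\eta$. This can happen only if $\max(p_x,p_x^{\setminus i})>\eta$, and such indices have total weight at most $6/\eta$. Let $\Delta_i$ be the total weight of the indices heavy in exactly one run. By Cauchy–Schwarz, $\frac1n\sum_i\mathbb E\Delta_i\le6\eta^{-3/2}\rho$.

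Except with probability at most $t\,\mathbb E\Delta_i$, both runs have the same heavy scales and heavy pins, and so use the same map $F\mapsto T$. If the full-data run has $h$ heavy pins, its map takes at most $1+2^h/\eta$ values, and $\mathbb Eh\le3t/\eta$. Given $\gamma$ and the pins, Lemma 4 bounds the average total variation change of $T$, and of each pair $(T,\mathbf 1\{j\in F\})$, by
$$\kappa=\rho\sqrt{h+\log(4/\eta)} .$$
By Lemma 5, disagreement in $\hat T$ contributes at most $2\,\mathbb E\kappa$.

If the two values of $\hat T$ agree and have scale $c$, the added items ensure that
$$d_J(\hat F,\hat F^{\setminus i})\le2\eta^{-2}2^{-c}\,|\hat F\triangle\hat F^{\setminus i}| .$$
Pairs that are heavy in only one run contribute at most $2\eta^{-2}\Delta_i$ to this bound.

For a pair that is heavy in both runs, the probability that the values of $\hat T$ agree but the inclusions differ is at most
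$$\sum_\tau\Pr\{T=\tau\}\,\big|\Pr\{j\in F\mid\tau\}-\Pr\nolimits^{\setminus i}\{j\in F\mid\tau\}\big|,$$
summed over the values $\tau$ possible in both runs. This is at most twice the total variation change of $(T,\mathbf 1\{j\in F\})$. The heavy pairs have total weight at most $3/\eta$, so they contribute at most $12\eta^{-3}\,\mathbb E\kappa$ on average. Every contribution is $\eta^{-O(1)}\rho$. ∎

## Appendix E. Proofs of technical lemmas

**Proof of Lemma 4.** First let $U=\varnothing$. Put $q=1-m/n$, and let $s_i(\tau)$ be the sign of $P^{\setminus i}(\tau)-P(\tau)$. Then
$$2q\sum_i\mathrm{TV}(P,P^{\setminus i})=\mathbb E\sum_is_i(T)\big(\mathbf 1\{i\notin B\}-q\big)\le\mathbb E\max_\tau\sum_is_i(\tau)\big(\mathbf 1\{i\notin B\}-q\big).$$
For fixed $\tau$, the sum is a centred sum of $n-m$ draws without replacement from numbers in $[-1,1]$. It is also the negative of such a sum of $m$ draws. By Hoeffding (1963), it is sub-Gaussian with variance proxy $\min(m,n-m)\le2m(n-m)/n$. So the expected maximum is at most $2\sqrt{m(n-m)\log L/n}$, which gives
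$$\sum_i\mathrm{TV}(P,P^{\setminus i})\le\sqrt{nm\log L/(n-m)}=n\rho\sqrt{\log L}.$$
For general $U$, apply this inequality with $n-|U|$ and $m-|U|$ in place of $n$ and $m$. The middle expression only decreases. ∎

**Proof of Lemma 5.** The first claim is the standard law of the winner among independent exponential clocks. For the second, integrating over $\xi_\tau$ shows that, when $p(\tau)p'(\tau)>0$, both runs return $\tau$ with probability
$$\Big(\sum_\sigma\max\Big\{\frac{p(\sigma)}{p(\tau)},\frac{p'(\sigma)}{p'(\tau)}\Big\}\Big)^{-1}\ge\frac{\min\{p(\tau),p'(\tau)\}}{1+\mathrm{TV}(p,p')}.$$
Summing over $\tau$ gives agreement with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎
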